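\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp bounds for inoculation games on bounded degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inoculation game, each node of a connected $n$-node graph either pays $C$ for protection or risks losing $L$ to an infection that starts at a random node. DiCicco, Poskanzer and Reichman proved that the price of anarchy is $O(\sqrt{n\Delta})$ for maximum degree $\Delta$, and that this order is attained for fixed $C\ge L$. We determine the \emph{exact} worst-case price of anarchy for all $n>\Delta\ge4$ and all costs, except when both $C<L$ and $\Delta/2<Cn/L<600\Delta$. For $\Delta\in\{2,3\}$ we determine it up to an additive constant. For all parameters its order is $1+\min\{\tau,\sqrt{\tau\Delta}\}$, where $\tau=n\min\{C/L,L/C\}$. We also determine the worst-case price of \emph{stability} up to absolute constant factors. It is $\Theta(\sqrt{n\Delta})$ for every fixed $C/L$, but it can be polynomially smaller than the worst-case price of anarchy when $C/L$ tends to zero.
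\end{abstract}

\section{Introduction}

A member of a network who protects herself against a virus also protects others, but has no reason to take their benefit into account. The \emph{inoculation game} of Aspnes, Chang and Yampolskiy~\cite{ACY} models this situation. The resulting loss is measured by the \emph{price of anarchy} (PoA), which compares the worst Nash equilibrium with the social optimum, and by the \emph{price of stability} (PoS), which does the same for the best equilibrium.

On general graphs the PoA can be linear in the number of nodes $n$~\cite{ACY}. The main theorem of DiCicco, Poskanzer and Reichman~\cite{DPR} lowers this to $O(\sqrt{n\Delta})$ when all degrees are at most $\Delta$. That bound does not involve the inoculation cost $C$ or the infection loss $L$. Its matching lower bound assumes that $C/L$ is a constant and that $C\ge L$, so that no player ever gains by protecting herself. We treat $n$, $\Delta$ and $C/L$ as independent parameters and address two questions.

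\begin{itemize}
\item What is the largest possible PoA? We give an explicit upper bound that is always tight up to an absolute constant factor. For $\Delta\ge4$ a tree attains it \emph{exactly}, except possibly when $C<L$ and $\Delta/2<Cn/L<600\Delta$. We also show that some exception of this kind is necessary.

\item Does it help to select the best equilibrium? We determine the order of the largest possible PoS, allowing mixed equilibria. For fixed $C/L$, selection gains only a constant factor in the worst case. When $C/L$ tends to zero it can gain a power of $n$.
\end{itemize}

\subsection{Preliminaries}

\subsubsection{Inoculation game}

\begin{definition}[Inoculation game~\cite{ACY}]
The players are the $n$ nodes of a connected graph $G$. Independently of the others, node $i$ inoculates with probability $a_i$, at cost $C>0$. Let $I$ be the set of inoculated, or \emph{secure}, nodes. The \emph{attack graph} is $G\setminus I$. A uniformly random node of $G$ is attacked. If it is insecure, each node in its component of the attack graph loses $L>0$.
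\end{definition}

We multiply all costs by $n/L$, which changes neither equilibria nor ratios. Throughout, $2\le\Delta<n$ and
\[
t=\frac{Cn}{L},\qquad d=\Delta-1,\qquad \tau=\min\Big\{t,\frac{n^2}{t}\Big\}=n\min\Big\{\frac CL,\frac LC\Big\}.
\]
Implied constants are absolute unless we say that $C/L$ is fixed. Let $S(i)$ be the expected size of the component of $i$ in the attack graph, given that $i$ is insecure. Node $i$ then pays $a_it+(1-a_i)S(i)$, and the social cost is
\begin{equation}\label{eq:cost}
\cost(a)=\E\Big[\,t|I|+\sum_j k_j^2\Big],
\end{equation}
where the $k_j$ are the component sizes of the attack graph. Its minimum, $\opt(G)$, is attained by a pure profile.

\subsubsection{Nash equilibria}

Since $S(i)$ does not depend on $a_i$, a profile is a Nash equilibrium if and only if, for every $i$,
\begin{equation}\label{eq:nash}
a_i>0\ \Rightarrow\ S(i)\ge t,\qquad\qquad a_i<1\ \Rightarrow\ S(i)\le t.
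\end{equation}
This characterization is from~\cite{ACY}. In an equilibrium node $i$ pays $\min\{t,S(i)\}$, so the social cost is at most $n\min\{t,n\}$.

\begin{definition}[Saturated equilibrium]
An equilibrium is \emph{saturated} if $S(i)\ge t$ for all $i$, or equivalently if its cost is $nt$.
\end{definition}

\subsubsection{Prices of anarchy and stability}

We write $\poa(G)$ and $\pos(G)$ for the largest and smallest values of $\cost(a)/\opt(G)$ over all Nash equilibria $a$, pure or mixed. Their maxima over connected $n$-node graphs of maximum degree at most $\Delta$ are denoted $\poa(n,\Delta,t)$ and $\pos(n,\Delta,t)$.

\subsection{Summary of results}

\subsubsection{The PoA in terms of the maximum degree and the costs}

Let $Q(N,\ell)$ be the least sum of squares of $\ell$ nonnegative integers with sum $N$. It is attained precisely when all of them equal $k$ or $k+1$, where $k=\lfloor N/\ell\rfloor$. Hence $Q(N,\ell)=(2k+1)N-k(k+1)\ell$. Define
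\[
f(s)=ts+Q(n-s,\,ds+1),\qquad M=\min_{s\in\{0,\dots,n\}}f(s),\qquad F=F(n,\Delta,t)=\frac{n\min\{t,n\}}{M}.
\]

\begin{theorem}\label{th:upper}
If $G$ has a spanning tree of maximum degree at most $\Delta$, then $\opt(G)\ge M$ and $\poa(G)\le F$ for all $C,L>0$.
\end{theorem}

\begin{proof}[Proof Idea.]
We refine the component count of~\cite{DPR}: removing $s$ nodes from the spanning tree leaves at most $ds+1$ pieces.
\end{proof}

Our main result is that this bound is the exact answer in a wide range.

\begin{theorem}\label{th:exact}
We have $\poa(n,\Delta,t)=F(n,\Delta,t)$, and the maximum is attained by a tree, in each of the following cases:
\begin{enumerate}
\item[(i)] $t\ge n$, that is, $C\ge L$;
\item[(ii)] $t\le\Delta/2$;
\item[(iii)] $\Delta\ge4$ and $t\ge600\Delta$;
\item[(iv)] $\Delta=3$, $t\ge1800$ and $|t-n/2|\ge13\sqrt t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Idea.]
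For $t<n$, one tree must have both the least possible optimum and a saturated equilibrium. We build it from hubs of degree at most $\Delta$ and blocks of nearly equal size. The shapes of the blocks do not affect the optimum. We choose them so that a second set of nodes cuts the tree into pieces of exactly $\lceil t\rceil$ nodes. On each piece, a fixed point argument makes $S(i)=t$ at all nodes simultaneously.
\end{proof}

The next theorem covers small degrees, and shows that the formula can fail between cases (ii) and (iii). We do not determine the exact value in that range.

\begin{theorem}\label{th:other}
If $\Delta\in\{2,3\}$, then $\poa(n,\Delta,t)\ge F-O(1)$ for all $n$ and $t$. If $d$ is sufficiently large, $n=6d+5$ and $t=5d/2$, then $\poa(n,\Delta,t)<F$.
\end{theorem}

\begin{cor}\label{cor:order}
For all $2\le\Delta<n$ and $C,L>0$,
\[
\poa(n,\Delta,t)=\Theta\big(1+\min\{\tau,\sqrt{\tau\Delta}\}\big).
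\]
If $\tau/\Delta\to\infty$, then
\[
\poa(n,\Delta,t)=\Big(\frac12+o(1)\Big)\sqrt{n(\Delta-1)\min\{C/L,\,L/C\}}.
\]
\end{cor}

\subsubsection{The PoS in terms of the maximum degree and the costs}

If $t>n$, the equilibrium is unique and $\pos(n,\Delta,t)=F$ by Theorem~\ref{th:exact}. If $t\le1$, every equilibrium is optimal. In between, the answer has three terms.

\begin{theorem}\label{th:pos}
Let $1\le t\le n$ and $D=\min\{\Delta,t\}$. Then
\[
\pos(n,\Delta,t)=\Theta\Big(D+\frac tn\sqrt{tD}+\min\Big\{\sqrt{tD},\frac{n}{\sqrt t}\Big\}\Big),
\]
and the lower bound is attained by trees.
\end{theorem}

\begin{proof}[Proof Idea.]
If the optimum is small, its secure nodes fit inside a connected set of $\lfloor t\rfloor$ nodes. Inoculating the boundary of this set gives a cheap equilibrium. For the lower bound we give one tree for each term. Two of them have arms with at most $t/2$ nodes. A node deep in such an arm inoculates only if its route out of the arm is likely to be insecure.
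\end{proof}

In particular, for every fixed $C/L$ there are trees on which \emph{every} equilibrium costs $\Omega(\sqrt{n\Delta})$ times the optimum. For smaller $C/L$ the two prices separate, and the worst-case PoS is not monotone in the inoculation cost. For $\Delta=\lfloor n^{4/7}\rfloor$, their orders are as follows.
\[
\begin{array}{c|ccc}
C/L & n^{-2/7} & n^{-1/7} & 1\\ \hline
\poa(n,\Delta,t) & n^{9/14} & n^{10/14} & n^{11/14}\\
\pos(n,\Delta,t) & n^{9/14} & n^{8/14} & n^{11/14}
\end{array}
\]

\subsection{Related work}

Aspnes, Chang and Yampolskiy~\cite{ACY} proved that the worst-case PoA is $\Theta(n)$. Their bad equilibrium on the star surrounds an insecure component of threshold size with secure nodes. We use this pattern in Lemmas~\ref{lem:saturated} and~\ref{lem:cheap}.

Chen, David and Kempe~\cite{CDK} stated the bound $\sqrt{n\Delta}$ without proof. It was proved in~\cite{DPR}, which is the closest work to ours and has the best bound in terms of $\Delta$ that we know of. The calculation there gives $(\frac12+o(1))\sqrt{n\Delta}$ for all costs, and Theorem~\ref{th:upper} is a sharpening of the same argument. The lower bound in~\cite{DPR} uses subdivided regular graphs with $C\ge L$. For $1<t<n$, that paper uses symmetry and continuity to construct mixed equilibria of cost $nt$ on stars and vertex-transitive graphs. Lemma~\ref{lem:tree} follows its idea of equalizing the values $S(i)$, on trees that need not have any symmetry.

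Dependence on the costs has been studied on particular graphs, including grids~\cite{MSW} and cliques and stars~\cite{MPSW}. Collins~\cite{Col}, in a study of cost sharing, showed that for fixed $C<L$ even the best mixed equilibrium on a cycle costs $\Omega(\sqrt n)$ times the optimum. Lemma~\ref{lem:path} is a version of this for paths, uniform in $t$. We recall that a linear PoS for unrestricted degrees is noted in~\cite{CDK}, and we claim no novelty for that special case. We know of no earlier tight bound on the PoS in terms of $\Delta$ for $C<L$.

\section{Upper bound and extremal trees}\label{sec:upper}

We first prove Theorem~\ref{th:upper}, estimate $F$, and describe trees whose optimum is $M$.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
Deleting a node from a forest of maximum degree at most $\Delta$ increases the number of components by at most $d$. So deleting $s$ nodes leaves at most $ds+1$ components in the spanning tree, and hence in $G$. By~\eqref{eq:cost}, inoculating $s$ nodes costs at least $f(s)\ge M$. Every equilibrium costs at most $n\min\{t,n\}$.
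\end{proof}

\begin{lemma}\label{lem:estimate}
If $\tau\le1$, then $F=1$. If $\tau\ge1$ and $x=\sqrt{t/d}$, then
\begin{equation}\label{eq:M}
2nx-\frac{2n+t}{d}\le M\le 2nx+n+t
\end{equation}
and
\begin{equation}\label{eq:F}
\max\Big\{\frac1\tau,\ \frac{2}{\sqrt{\tau d}}-\frac{3}{\tau d}\Big\}\le\frac1F\le\frac{2}{\sqrt{\tau d}}+\frac2\tau .
\end{equation}
In all cases $F=\Theta(1+\min\{\tau,\sqrt{\tau\Delta}\})$.
\end{lemma}

\begin{proof}
We have $f(0)=n^2$, $f(n)=tn$ and $f(s)\ge ts+n-s$. Thus $M=tn$ for $t\le1$, $M=n^2$ for $t\ge n^2$, and $M\ge\max\{n,t\}$ for $1\le t\le n^2$. This gives the first claim.

Let $\tau\ge1$. For $s=\lceil n/(dx)\rceil\le n$ we have $ts\le nx+t$. The parts of a balanced partition of $n-s$ into $ds+1$ parts are at most $x+1$, so $Q(n-s,ds+1)\le n(x+1)$. This is the upper bound in~\eqref{eq:M}. Next let $\kappa=(\sqrt{1+td}-1)/d$, so that $d\kappa^2+2\kappa=t$ and $x-1/d\le\kappa\le x$. Since $y^2\ge2\kappa y-\kappa^2$, every $s$ satisfies
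\[
f(s)\ge ts+2\kappa(n-s)-\kappa^2(ds+1)=2\kappa n-\kappa^2,
\]
which gives the lower bound.

To get~\eqref{eq:F}, divide by $n\min\{t,n\}$. This turns $nx$ into $1/\sqrt{\tau d}$ and $\max\{n,t\}$ into $1/\tau$. Finally, \eqref{eq:F} gives $F\le\sqrt{\tau d}$ when $\tau d\ge9$, and $F\le\tau$ always. The last claim follows.
\end{proof}

For $t\le1$, Theorem~\ref{th:exact} holds because $F=1$. For the rest of this section and the next, assume $t>1$. Let $s$ be the \emph{largest} minimizer of $f$, and put
\[
N=n-s,\qquad \ell=ds+1,\qquad k=\lfloor N/\ell\rfloor .
\]
If $s=0$, then $f(0)\le f(n)$ gives $t\ge n$, and again $F=1$. So assume $s\ge1$. We note that
\begin{equation}\label{eq:kzero}
k=0\quad\Rightarrow\quad \Delta(s-1)+2\le n\le\Delta s.
\end{equation}
The second inequality restates $N<\ell$. If the first failed, then $N+1\le\ell-d$, so $f(s-1)=f(s)-t+1<f(s)$.

\begin{definition}[Chain]
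A \emph{chain} is an $n$-node tree built as follows. Take \emph{hubs} $h_1,\dots,h_s$, and divide the other $N$ nodes into $\ell$ \emph{blocks} of size $k$ or $k+1$. Assign $\Delta$ blocks to $h_1$ and $d$ blocks to each other hub. Make every nonempty block a rooted tree, and join its root to its hub. For each $i<s$, choose a nonempty block of $h_i$, called its \emph{link}, and join one node of the link to $h_{i+1}$.
\end{definition}

There are enough nonempty blocks for the links: this is clear if $k\ge1$, and follows from~\eqref{eq:kzero} if $k=0$. Hubs have degree at most $\Delta$, and inoculating them costs $f(s)=M$. By Theorem~\ref{th:upper}, \emph{every chain of maximum degree at most $\Delta$ has optimum exactly $M$}.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}(i)}]
Make each nonempty block a path rooted at one end, and join $h_{i+1}$ to the other end of the link of $h_i$. Since $t\ge n$, the profile in which nobody inoculates is an equilibrium. Its cost is $n^2$.
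\end{proof}

\section{Existence of saturated equilibria}\label{sec:saturated}

Let $1<t<n$ and $T=\lceil t\rceil$. To finish Theorem~\ref{th:exact}, it suffices to find a chain of maximum degree at most $\Delta$ with a saturated equilibrium.

\subsection{Mixed equilibria on trees}

Fix a profile on a tree. For adjacent nodes $u,v$, let $A_{uv}\ge1$ be the value that $S(u)$ takes when the edge $uv$ is deleted. Then
\begin{equation}\label{eq:rec}
S(u)=A_{uv}+(1-a_v)A_{vu}=1+\sum_{w\sim u}(1-a_w)A_{wu},
\end{equation}
and therefore
\begin{equation}\label{eq:edge}
S(u)-S(v)=a_uA_{uv}-a_vA_{vu}.
\end{equation}

\begin{lemma}\label{lem:tree}
Every tree with $T$ nodes has a profile such that every node $v$ satisfies
\[
S(v)=t\qquad\text{and}\qquad a_v\le\frac{T-t}{(\deg(v)-1)\,t+1}.
\]
\end{lemma}

\begin{proof}
If $t=T$, take $a=0$. Suppose $T-1<t<T$. As the graph is a tree, each $a\in[0,1]^T$ determines a unique positive vector $z=z(a)$ with largest entry $1$ such that
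\[
z_uA_{uv}(a)=z_vA_{vu}(a)\quad\text{for every edge }uv.
\]
This vector is continuous in $a$. Under the profile $\lambda z$, with $\lambda\in[0,1]$,
\[
S(i)=1+\sum_{j\ne i}\ \prod_{w\in(i,j]}(1-\lambda z_w),
\]
where $(i,j]$ is the path from $i$ to $j$ without $i$. So $\min_iS(i)$ is continuous and strictly decreasing in $\lambda$. It equals $T$ at $\lambda=0$. It is at most $T-1$ at $\lambda=1$, where some node is surely secure. Hence it equals $t$ at a unique $\lambda(a)\in(0,1)$. By uniqueness and compactness, $\lambda(a)$ is continuous.

By Brouwer's theorem, the map $a\mapsto\lambda(a)z(a)$ has a fixed point $a$. There $a_uA_{uv}=a_vA_{vu}$ on every edge, so all $S(i)$ are equal by~\eqref{eq:edge}. Their common value is $t$. Using~\eqref{eq:rec}, for any $v$,
\begin{align*}
T\ge1+\sum_{u\sim v}A_{uv}
&=t+\sum_{u\sim v}a_uA_{uv}
=t+a_v\sum_{u\sim v}A_{vu}\\
&=t+a_v\sum_{u\sim v}\big(t-(1-a_u)A_{uv}\big)
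=t+a_v\big(\deg(v)\,t-(t-1)\big).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:saturated}
Let $X$ be a set of nodes in a tree $G$ such that every component of $G\setminus X$ has exactly $T$ nodes. Suppose that every node of $X$ has a neighbor $v\notin X$ which, if $T\ge3$, has degree at least $2$ in $G\setminus X$. Then $G$ has a saturated equilibrium in which all of $X$ is secure.
\end{lemma}

\begin{proof}
Inoculate $X$ and apply Lemma~\ref{lem:tree} to each component. All nodes outside $X$ have $S=t$. Let $u\in X$, with $v$ as in the statement. Then $a_v\le1/(t+1)$ if $T\ge3$, and $a_v\le2-t$ if $T=2$. In both cases $a_v\le1/t$. Hence $S(u)\ge1+(1-a_v)t\ge t$, and~\eqref{eq:nash} holds.
\end{proof}

\subsection{Small inoculation costs}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}(ii)}]
Since $1<t\le\Delta/2$, we have $\Delta\ge3$ and $T-1\le d/2\le\Delta-2$. Every hub is assigned at least $\Delta-2$ non-link blocks, some possibly empty.

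Suppose $k=0$. Then $s\ge2$, because $\Delta<n\le\Delta s$. All nonempty blocks are singletons. By~\eqref{eq:kzero}, the number of these that are not links is
\[
n-2s+1\ge(\Delta-2)(s-1)+1\ge sd/2\ge s(T-1).
\]
Assign the blocks so that each hub has at least $T-1$ non-link singletons.

Suppose $k\ge1$, and let $r=N-\ell$. Start from the balanced partition of $N$ into $\ell$ parts. Move $\min\{d,r\}$ units, one at a time, from parts of size at least $2$ into distinct new parts. Then delete one unit. The sum of squares drops by at least $2\min\{d,r\}+1$, and the result is admissible for $Q(N-1,\ell+d)$. Since $f(s+1)>f(s)$, we get $2\min\{d,r\}+1<t$. It follows that $r<d$ and $T\ge2r+2$. So $r$ blocks have size $2$, and the others are singletons. Assign the blocks of size $2$ to $h_1$ as non-link blocks.

In either case we can select, for each hub, non-link blocks of total size $T-1$. We do so using all blocks of size $2$ and at least one singleton per hub. Let $X$ consist of the unselected singletons, which include all links. Each component of $G\setminus X$ has $T$ nodes. Each node of $X$ is adjacent to a hub, and if $T\ge3$ each hub has at least two selected blocks. Lemma~\ref{lem:saturated} applies.
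\end{proof}

\subsection{Large inoculation costs}\label{sec:large}

Now let $\Delta\ge3$ and $600\Delta\le t<n$. Put $x=\sqrt{t/d}$. Then $x\ge24$, and $x\ge30$ if $\Delta=3$.

\begin{lemma}\label{lem:k}
We have $x-2<k\le2.2x$.
\end{lemma}

\begin{proof}
If $s\le k+1$, then
\[
t<n<s+(k+1)(ds+1)\le d(k+1)^2+2(k+1)<d(k+2)^2.
\]
If $s\ge k+2$, then $\ell>d(k+2)$, so $N+1\le(k+1)\ell<(k+2)(\ell-d)$. Hence $j=\lfloor(N+1)/(\ell-d)\rfloor$ is at most $k+1$. Every integer $y$ satisfies $y^2\ge(2j+1)y-j(j+1)$, so $Q(N,\ell)\ge(2j+1)N-j(j+1)\ell$. Comparing with the formula for $Q(N+1,\ell-d)$ gives
\[
0\ge f(s)-f(s-1)\ge t-(2j+1)-dj(j+1).
\]
As $d\ge2$, this implies $t<d(j+1)^2\le d(k+2)^2$. So $k>x-2$ in both cases.

In particular $k\ge23$, so $N\ge kds\ge46s$ and $n\le47N/46$. By~\eqref{eq:M}, $kN\le Q(N,\ell)\le M\le2n(x+1)$. Thus $k\le\frac{47}{23}(x+1)\le2.2x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}(iii) and (iv)}]
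By part (i) we may assume $t<n$. Let $\alpha=\lceil k/d\rceil+1$. Then $1+d\alpha\le k+2d$ and $2\le\alpha\le k/2+2\le k-1$.

\medskip\noindent\emph{Blocks.}
For a block of size $b\in\{k,k+1\}$, choose an integer $p\in[\alpha,b]$. Form a path $v_1,\dots,v_p$ with root $v_1$. Attach the other $b-p$ nodes, called \emph{spare}, as leaves to $v_1,\dots,v_{p-1}$, at most $d-1$ to each. There is room for them, since
\[
p+(p-1)(d-1)=d(p-1)+1\ge k+1.
\]

\noindent\emph{Groups.}
Divide the hubs into groups of consecutive hubs, with sizes to be chosen below. If $h_i$ and $h_{i+1}$ are in the same group, join $h_{i+1}$ to the node $v_p$ of the link of $h_i$. Otherwise, require $p\le b-1$ for that link, and join $h_{i+1}$ to one of its spare nodes. This gives a chain $G$ of maximum degree $\Delta$.

Let $X$ be the set of spare nodes. Each of them has a neighbor of degree $2$ in $G\setminus X$, and $G\setminus X$ has one component for each group. By Lemma~\ref{lem:saturated}, it remains to give every component exactly $T$ nodes.

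Consider a group of $g$ hubs, which has $dg$ or $dg+1$ blocks. If all these blocks have $p=\alpha$, its component has at most $g(k+2d)+\alpha$ nodes. If every $p$ is as large as allowed, it has at least $g(dk+1)-1\ge gdk$ nodes, and it has $n\ge T$ nodes when there is only one group. Every size between the two extremes occurs, by changing one $p$ at a time. So, with $g_0=\lceil T/(dk)\rceil$, size $T$ is achievable if the group has $g\ge g_0$ or is the only group, and
\begin{equation}\label{eq:need}
g(k+2d)+\alpha\le T.
\end{equation}

\noindent\emph{Choosing the groups.}
Lemma~\ref{lem:k} gives
\[
\frac2k\le\frac{2.2}{x}\qquad\text{and}\qquad\frac{k+2d+\alpha}{t}\le\frac{3.3x+3d}{dx^2}\le\frac{1.8}{x}.
\]
Consequently, whenever $c\ge1$, $Y\ge t$ and $g\le c\,(Y/(dk)+1)$,
\begin{equation}\label{eq:group}
g(k+2d)+\alpha\le cY\Big(\frac1d+\frac2k+\frac{k+2d+\alpha}{t}\Big)\le cY\Big(\frac1d+\frac4x\Big).
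\end{equation}

If $s\ge2g_0$, use $\lfloor s/g_0\rfloor\ge2$ groups of sizes as equal as possible. Each has $g_0\le g\le g_0+\lceil(g_0-1)/2\rceil\le3g_0/2$. Then~\eqref{eq:group} with $c=3/2$ and $Y=T$ gives~\eqref{eq:need}, because $\frac32(\frac12+\frac16)=1$.

If $s<2g_0$, use one group. For $d\ge3$, \eqref{eq:group} with $c=2$ and $Y=T$ gives~\eqref{eq:need}, because $2(\frac13+\frac16)=1$. This proves (iii).

It remains to consider $d=2$ and $s<2g_0$. Here $t=2x^2$ and $s\le2g_0-1<T/k+1$, so
\[
n<s(2k+3)+k+1<2T+\frac{3T}{k}+3k+4\le2t+13.2x+7\le2t+14x.
\]
Since $s\le n/(dk)$, we may apply~\eqref{eq:group} with $c=1$ and $Y=n$. The left side of~\eqref{eq:need} is then at most $n/2+4n/x<n/2+16x+56\le n/2+18x$. So the construction succeeds unless
\begin{equation}\label{eq:exception}
2t-36x<n<2t+14x.
\end{equation}
This condition implies $|t-n/2|<18x<13\sqrt t$, which proves (iv).
\end{proof}

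\section{PoS in terms of maximum degree}

This section proves Theorem~\ref{th:pos} and then Corollary~\ref{cor:order}. Until that last proof, $1\le t\le n$.

\subsection{Constructing a cheap equilibrium}

\begin{lemma}\label{lem:cheap}
If $t<n$ and $G$ has maximum degree at most $\Delta$, then
\[
\pos(G)\le\max\Big\{\frac{3n}{2\sqrt t},\ \Delta+\frac{2t}{n}F\Big\}.
\]
\end{lemma}

\begin{proof}
Let $I$ be an optimal secure set, let $\sigma=|I|$, and let $K_1,K_2,\dots$ be the components of $G\setminus I$, of sizes $k_1,k_2,\dots$. Each $k_j$ is at most $t$, since otherwise inoculating all of $K_j$ would lower the cost. In particular $\sigma\ge1$.

Start with $B=I$. While $G[B]$ is disconnected, a shortest path between two of its components has its interior in a single $K_j$; add that $K_j$ to $B$. After at most $\sigma-1$ steps $G[B]$ is connected. By Cauchy--Schwarz and $\opt(G)=t\sigma+\sum_jk_j^2$,
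\[
|B|\le\sigma+\Big(\sigma\sum_jk_j^2\Big)^{1/2}\le\frac{\opt(G)}{t}+\frac{\opt(G)}{2\sqrt t}\le\frac{3\,\opt(G)}{2\sqrt t}.
\]
If $|B|>t$, then $\opt(G)\ge\frac23t^{3/2}$. Every equilibrium costs at most $nt$, so $\pos(G)\le 3n/(2\sqrt t)$.

Otherwise, extend $B$ one node at a time to a connected set $W$ of exactly $\lfloor t\rfloor$ nodes, finishing one $K_j$ before starting another. This is possible because each $K_j$ has a neighbor in $I$. Inoculate exactly the nodes outside $W$ that have a neighbor in $W$. These have $S\ge\lfloor t\rfloor+1>t$. The attack components are $W$ and subsets of the $K_j$, all of size at most $t$. So this profile is an equilibrium.

At most $t$ secure nodes lie in a $K_j$ that was only partly added. Every other secure node is adjacent to $I$. The cost is therefore at most
\[
t(t+\Delta\sigma)+t^2+\sum_jk_j^2\le\Delta\,\opt(G)+2t^2.
\]
Finally, $2t^2/\opt(G)\le2t^2/M=2tF/n$.
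\end{proof}

\subsection{Trees on which every equilibrium is expensive}

\begin{lemma}\label{lem:path}
The $n$-node path has $\pos=\Omega(\sqrt t)$.
\end{lemma}

\begin{proof}
We may assume $t\ge4$. In an equilibrium, $t\,\E|I|\le\sum_ia_iS(i)$. The right side is the expected sum, over secure nodes $i$, of the size of the component formed by making $i$ alone insecure. Every node is counted at most twice in this sum, so $\E|I|\le2n/t$. The attack graph has at most $|I|+1$ components, and $(n-y)^2/(y+1)$ is convex and decreasing on $[0,n]$. Hence
\[
\cost(a)\ge\E\,\frac{(n-|I|)^2}{|I|+1}\ge\frac{(n-2n/t)^2}{2n/t+1}\ge\frac{nt}{12}.
\]
Inoculating every $\lceil\sqrt t\rceil$th node costs $O(n\sqrt t)$.
\end{proof}

A \emph{$(p,m,q)$-unit} is a path of $p$ \emph{spine} nodes, the last of which carries $m$ pendant paths of $q$ nodes each. It has $w=p+mq$ nodes. A \emph{comb} is a sequence of such units with their spines joined end to end. Inoculating the last spine node of each unit gives an average cost per node of at most
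\[
\beta=\frac{t+p^2+mq^2}{w}.
\]

Suppose $w\le t/4$, and let $r=\lfloor t/(4w)\rfloor$. An \emph{arm} is a comb of $2r$ units. Its first $r$ units are its \emph{near half}, and the rest are its \emph{far half}. Each half has $rw\in[t/8,t/4]$ nodes. For an integer $1\le j\le n/t$, a \emph{module} consists of $j$ arms and a \emph{gate} adjacent to the first spine node of each arm. It has $\mu$ nodes, where $t/4\le\mu\le1+n/2\le n$.

Let $H(p,m,q,j)$ be the tree obtained by joining the gates of $\lceil n/\mu\rceil$ modules in a path, and then repeatedly deleting leaves of the last module until $n$ nodes remain. Its maximum degree is at most $\max\{j,m\}+2$. Its intact modules contain at least $n/2$ nodes, and hence $\Omega(n/t)$ arms. Inoculating the gates and the last spine node of each unit shows that
\begin{equation}\label{eq:optH}
\opt(H(p,m,q,j))\le2n\beta+8n.
\end{equation}

Given an equilibrium, call an arm of an intact module \emph{active} if some node $y$ of its far half has $a_y>0$.

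\begin{lemma}\label{lem:arms}
In every equilibrium of $H(p,m,q,j)$, each intact module has the following properties.
\begin{enumerate}
\item[(a)] The nodes of an inactive arm pay at least $t^2/64$ in total.
\item[(b)] In the near half of an active arm, every node on or adjacent to the spine pays at least $t/2$.
\item[(c)] At most $16w/p$ of its arms are active.
\end{enumerate}
\end{lemma}

\begin{proof}
The far half of an inactive arm is connected and surely insecure, which gives (a).

Consider an active arm, with $y$ as above, first spine node $v$ and gate $z$. Let $\pi$ be the probability that all $rp$ spine nodes of the near half are insecure, and let $\omega=(1-a_z)A_{zv}$. The arm has at most $t/2$ nodes, and the path from $y$ to $z$ contains the whole spine of the near half. Therefore
\[
t\le S(y)\le t/2+\pi\omega.
\]
Every node in (b) has $S\ge\pi\omega\ge t/2$, which proves (b).

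Since $\pi\omega>0$, we have $a_v<1$ and $a_z<1$. The first gives $\omega\le S(v)\le t$, so $\pi\ge1/2$. The second gives $S(z)\le t$. Each active arm contributes at least $rp/2$ to $S(z)$. So the module has at most $2t/(rp)\le16w/p$ active arms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:pos}}]
By Theorem~\ref{th:upper} and Lemma~\ref{lem:estimate}, $\pos(G)\le F=O(\sqrt{tD})$. This is the claimed upper bound if $t=n$ or $\Delta\ge t$. Otherwise $D=\Delta$, and Lemma~\ref{lem:cheap} gives
\[
\pos(G)\le\min\Big\{F,\frac{3n}{2\sqrt t}\Big\}+D+\frac{2t}{n}F,
\]
as required.

For the lower bound we may round $D$ down to an integer, and it suffices to match each of the three terms with a tree of maximum degree at most $D$. If $D<64^2$, all three are $O(\sqrt t)$ and Lemma~\ref{lem:path} suffices. So assume $64^2\le D\le t$.

\medskip\noindent\emph{First term.}
Take $H(1,\lfloor D/16\rfloor,1,1)$, for which $w\le t/4$. Every node of an arm is on or adjacent to its spine. By Lemma~\ref{lem:arms}(a) and (b), every arm of an intact module pays $\Omega(t^2)$, so every equilibrium costs $\Omega(nt)$. By~\eqref{eq:optH} the optimum is $O(nt/D)$. The ratio is $\Omega(D)$.

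\medskip\noindent\emph{Second term.}
Let $p=1$, $m=\lfloor D/16\rfloor$ and $q=\lceil\sqrt{t/D}\rceil$. Then $\sqrt{tD}/32\le w\le\sqrt{tD}/4\le t/4$. Take a single comb of $\lceil n/w\rceil$ units, and delete leaves of its last unit until $n$ nodes remain. The optimum is at most $2n\beta=O(n\sqrt{t/D})$.

Every equilibrium has a node $y$ with $S(y)\ge t$: any node with $a_y>0$ will do, and if there is none then $S(y)=n$ for all $y$. Make $y$ insecure, and let $Y_1$ and $Y_2$ count the nodes of its component in earlier and later units, respectively. Then $\E[Y_1+Y_2]\ge t-w\ge3t/4$. The two sets counted are disjoint, and each is connected in the attack graph whatever $y$ does. The equilibrium therefore costs at least $\E[Y_1^2+Y_2^2]\ge9t^2/32$. The ratio is $\Omega((t/n)\sqrt{tD})$.

\medskip\noindent\emph{Third term.}
Let $j=\lfloor\min\{\sqrt D,n/t\}\rfloor$, so that this term is $\Theta(j\sqrt t)$. If $j<64$, use Lemma~\ref{lem:path}. Otherwise take $H(p,m,q,j)$ with
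\[
q=\lceil\sqrt t/j\rceil,\qquad p=jq,\qquad m=\lfloor j^2/64\rfloor.
\]
Its maximum degree is at most $D$. We have $\sqrt t\le p\le2\sqrt t$, and $w=(j+m)q$ satisfies
\[
\frac{jp}{64}\le w\le\frac{jp}{32}\le\frac t{16}.
\]
By Lemma~\ref{lem:arms}(c), at most $j/2$ arms of each intact module are active. By (a), every equilibrium costs $\Omega(nt)$. Since $\beta=O(\sqrt t/j)$ and $j\le\sqrt t$, the optimum is $O(n\sqrt t/j)$ by~\eqref{eq:optH}. The ratio is $\Omega(j\sqrt t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:order}}]
By Theorems~\ref{th:upper}, \ref{th:exact} and~\ref{th:other}, the last of which is proved in Appendix~\ref{app},
\[
\max\{1,F-O(1)\}\le\poa(n,\Delta,t)\le F
\]
unless $\Delta/2<t<\min\{n,600\Delta\}$. In that range Theorem~\ref{th:pos} gives $\poa(n,\Delta,t)=\Omega(D)=\Omega(t)$, while $F\le t$. The first claim now follows from Lemma~\ref{lem:estimate}. If $\tau/\Delta\to\infty$, then eventually $t\ge600\Delta$, and~\eqref{eq:F} gives $F=(\frac12+o(1))\sqrt{\tau d}$.
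\end{proof}

\appendix

\section{Other parameter ranges}\label{app}

Here we prove the two parts of Theorem~\ref{th:other}.

\subsection{Degrees two and three}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:other}, first part}]
By Theorem~\ref{th:exact}(i) and (ii), we may assume $1<t<n$.

Let $\Delta=2$. A connected vertex-transitive graph has an equilibrium of cost $nt$ whenever $1<t<n$~\cite[Theorem~6 and Lemma~2]{DPR}. This applies to the $n$-cycle. A chain with path blocks, joined as in the proof of Theorem~\ref{th:exact}(i), is the $n$-node path, so the path has optimum $M$. Inoculating one end of the path in addition gives a profile of cost at most $M+t$ on the cycle. Since $F=O(\sqrt n)$, the PoA of the cycle is at least
\[
\frac{nt}{M+t}=\frac{F}{1+F/n}\ge F-\frac{F^2}{n}=F-O(1).
\]

Let $\Delta=3$. If $t<1800$, then $F=O(1)$ and there is nothing to prove. Otherwise let $x=\sqrt{t/2}\ge30$. By Section~\ref{sec:large} we may assume~\eqref{eq:exception}. Put $n'=\lfloor2t-36x\rfloor$. Then $\lceil t\rceil<n'<n$ and $n-n'\le51x\le t$. Condition~\eqref{eq:exception} fails for $n'$, so the construction gives a chain on $n'$ nodes with a saturated equilibrium for the same $t$.

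As $n'>\lceil t\rceil$, this chain has a spare node, which is secure and has degree at most $2$. Attach to it a path of $n-n'$ insecure nodes. Condition~\eqref{eq:nash} still holds, and the equilibrium costs at least $n't$. By~\eqref{eq:M}, inoculating the hubs and this spare node costs at most
\[
2n'(x+1)+t+(51x)^2=2n'(x+O(1)).
\]
So the PoA is at least $x^2/(x+O(1))\ge x-O(1)$. On the other hand, \eqref{eq:F} gives $F\le x+O(1)$.
\end{proof}

\subsection{A case where the formula fails}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:other}, second part}]
Let $n=6d+5$ and $t=5d/2$, with $d\to\infty$. For $s=1,\dots,5$, the ratio $f(s)/d$ tends to $38.5$, $23$, $19.5$, $20$ and $20.5$, respectively. Also $f(0)=n^2$, and $f(s)\ge ts+n-s\ge21d-1$ for $s\ge6$. So $s=3$ is the only minimizer when $d$ is large.

Suppose that $G$ has maximum degree at most $\Delta$ and $\poa(G)=F$. Then $\opt(G)=M$, and $G$ has a saturated equilibrium. The optimum inoculates three hubs and leaves $3d+1$ blocks of two nodes each. Thus $G$ has at most $(3d+1)+3\Delta=n-1$ edges. Being connected, it is a tree, and the hubs are pairwise nonadjacent and have degree $\Delta$. At most two blocks are adjacent to more than one hub. So each hub $h$ has at least $d-1$ pendant paths $h,u,w$, in which $u$ has degree $2$ and $w$ is a leaf.

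Consider the saturated equilibrium and such a path. Since $S(w)\ge t>2$, we have $a_u<1$ and $a_h<1$, so $S(u)=S(h)=t$. By~\eqref{eq:rec} and~\eqref{eq:edge},
\[
a_u(t-1)\le a_uA_{uw}\le a_w\le1,\qquad a_h(t-2)\le a_hA_{hu}=a_uA_{uh}\le2a_u.
\]
Hence $a_h=O(t^{-2})$. If $v$ is any neighbor of $h$ with $a_v<1$, then $S(v)=t$, and so
\[
a_v\le a_vA_{vh}=a_hA_{hv}\le a_ht=O(1/t).
\]

Delete the nodes with $a_v=1$, and consider a remaining component that contains $g\ge1$ hubs. It has at most $g(2\Delta+1)$ nodes. Every node on a path between two of its hubs is a hub or a neighbor of a hub. Such a path has bounded length, so it is insecure with probability $1-o(1)$. Each hub $h$ of the component therefore satisfies
\[
(1-o(1))\,gd\le S(h)=\frac{5d}{2}\le(2+o(1))\,gd.
\]
This forces $g=2$ for every such component, which is impossible with three hubs.
\end{proof}

\end{document}
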